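\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\prw}{\mathbf{P}}
\newcommand{\tup}[1]{\mathbf{#1}}
\newcommand{\Geo}{\mathsf{Geo}}
\newcommand{\Next}{\mathrm{Next}}
\newcommand{\Start}{\mathrm{Start}}
\newcommand{\partitle}[1]{\medskip\noindent\textbf{#1.}\quad}

\title{Discrete Generative Datalog without the Chase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Datalog, due to B\'ar\'any, ten Cate, Kimelfeld, Olteanu and
Vagena, lets the conclusion of a rule draw a value from a discrete
distribution. Its main theorem states that a program and a finite input
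determine a unique probability measure over the possible outcomes, under
which the facts of each finite derivation hold with the product of their
weights. Outcomes may be infinite, and there may be uncountably many of
them. The original proof builds a measure from a fair chase tree and then
shows that the choice of tree does not matter.

We give a one-page proof of the full theorem that uses no chase trees,
fairness or Markov chains. As in the distribution semantics of logic
programs, we make all random choices in advance. The chosen facts contain
exactly one possible outcome, and the distribution of this outcome is the
required measure. We import only two textbook facts: the existence of
independent sequences, and the uniqueness theorem for probability measures.
The agreement of all fair chase trees then follows from the main theorem.
\end{abstract}

\section{Introduction}

A declarative language for statistical models should assign a probability
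space to a program without prescribing an order of execution. B\'ar\'any et
al.~\cite{BCKOV14} achieved this with \emph{generative Datalog}, an
extension of negation-free Datalog in which rules sample from discrete
distributions. A program is read as a set of existential rules, and its
\emph{possible outcomes} on a finite input are the minimal solutions in
which every sampled value has positive probability.

As an example, let $\Geo[0.5]$ give probability $2^{-n-1}$ to each integer
$n\geq0$, and consider the following rules on the input $\{\Start(0)\}$.
\begin{align}
\Next(x,\Geo[0.5]) &\leftarrow \Start(x) \label{eq:start}\\
\Next(y,\Geo[0.5]) &\leftarrow \Next(x,y) \label{eq:next}
\end{align}
Every number that is reached receives one random successor, however many
rule applications ask for it. An outcome thus records a walk from $0$, which
either closes a cycle or visits new numbers forever. There are uncountably
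many outcomes, and which samples are taken depends on the values of other
samples.

The main theorem of~\cite{BCKOV14} (Theorem~5.2 there, and
Theorem~\ref{thm:main} here) says that exactly one measure on the outcomes
gives every finite derivation the product of its weights. The original proof
has five steps:
(1)~construct a fair chase tree;
(2)~match its maximal paths with the possible outcomes;
(3)~equip the paths with the measure of a Markov chain;
(4)~show that any two fair trees yield the same measure; and
(5)~for each derivation, construct a fair tree that begins with it.
The hardest step is~(4), which reweights one tree according to a node of the
other and analyzes a random walk on the result. It is needed because a
single tree displays the probabilities only of the derivations that follow
its own schedule.

We avoid these steps by never fixing a schedule. We group the facts into
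\emph{blocks}, each consisting of the alternative results of one sampling,
and draw one fact from each block. The resulting set $S$ contains exactly one
possible outcome, namely the union of the input and all derivations that
stay within $S$. Hence, a derivation lies in this outcome precisely when it
lies in $S$, and the product formula is just the independence of the draws.
Moreover, two derivations within $S$ can be merged into one, and this gives
both measurability and uniqueness. The proof assumes neither acyclicity nor
termination, allows infinite supports, and uses no result
of~\cite{BCKOV14}.

\partitle{Related Work}
Earlier work falls into three groups: chase-based semantics of generative
Datalog, semantics that make all choices in advance, and measures specified
by finite partial executions.

In the first group, the later versions of~\cite{BCKOV14} retain the chase
\cite{BCKOV17}; our definitions and theorem numbers refer
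to~\cite{BCKOV14}. Grohe et al.~\cite{GKKL22} treat continuous distributions
by means of stochastic kernels, and prove chase independence by comparing
sequential and parallel chases. Alviano et al.~\cite{ALMP23} add stable
negation and use a chase over ground programs. Both works cover language
features that we do not, but both merge the infinite outcomes into a single
error event. We know of no earlier proof of Theorem~\ref{thm:main} that
avoids the chase.

The second group supplies our main idea. Sato's distribution
semantics~\cite{Sato95} draws a random set of facts and then takes a least
model in the sense of van Emden and Kowalski~\cite{EK76}; see
\cite{GTKBR11,BB26} for versions with numerical distributions. Drawing all
randomness in advance is also a standard way to analyze algorithms with a
free schedule~\cite{Wilson96,MT10}. The argument closest to ours is that of
Vennekens, Denecker and Bruynooghe~\cite{VDB09}. They show that all
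probability trees of a finite ground CP-logic theory give the same
distribution, by comparing each tree with independent \emph{selections}, one
choice per ground rule. We borrow both the method and the word. What we add
is the observation that, with one choice per block, selections yield exactly
the possible outcomes of~\cite{BCKOV14}, infinite ones included, and that one
lemma on derivations then settles all the measure theory. The word ``block''
comes from block-independent-disjoint databases~\cite{SORK11}.

The third group contains existence and uniqueness theorems of a similar
form for other models, such as contingent Bayesian networks~\cite{Milch05}
and confusion-free event structures~\cite{VVW06}. Our \emph{partial
outcomes} are analogous to the finite self-supporting instantiations of the
former and the finite configurations of the latter. We do not invoke those
theorems.

\partitle{Organization}
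Section~\ref{sec:prelim} fixes terminology, and Section~\ref{sec:gen}
recalls generative Datalog and states the main theorem. The entire proof is
in Section~\ref{sec:selections}. Section~\ref{sec:chase} deduces chase
independence, with the details in the appendix, and
Section~\ref{sec:conclusions} closes with remarks on the scope of the
method.

\section{Preliminaries}\label{sec:prelim}

\partitle{Schemas and instances}
A \emph{schema} is a set of relation symbols with arities. An \emph{atom}
has the form $R(t_1,\dots,t_n)$, where $R$ has arity $n$ and each $t_j$ is a
variable or a real constant. A \emph{fact} is an atom without variables, and
an \emph{instance} is a finite set of facts.

\partitle{Datalog programs}
An \emph{existential Datalog program} has two disjoint schemas, called
\emph{extensional} and \emph{intensional}, and finitely many rules
$\exists\tup y\,\psi(\tup x,\tup y)\leftarrow\varphi(\tup x)$. Here $\psi$
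is an intensional atom, $\tup y$ may be empty, and $\varphi$ is a finite
conjunction of atoms that mentions every variable of $\tup x$. An
\emph{input} is an instance $I$ over the extensional schema. A
\emph{solution} is a finite or infinite set of facts that contains $I$ and
satisfies the rules, with $\tup x$ universally quantified. It is
\emph{minimal} if none of its proper subsets is a solution.

\partitle{Probability spaces}
A \emph{discrete distribution} is a nonnegative function whose support is
countable and whose values sum to $1$. A \emph{parameterized distribution}
$\delta$ with $k$ parameters assigns a discrete distribution
$\delta(\cdot|\tup p)$ on $\mathbb{R}$ to every $\tup p\in\mathbb{R}^k$. We
use the following two facts~\cite[Theorems~20.4 and~3.3]{Bil95}.
\begin{itemize}
\item[(P1)] For every countable family of discrete distributions, some
probability space carries independent random variables with these
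distributions, each taking its values in the corresponding support.
\item[(P2)] If a family $\K$ of sets is closed under pairwise intersection,
then two probability measures on the $\sigma$-algebra generated by $\K$ that
agree on $\K$ are equal.
\end{itemize}

\section{Generative Datalog}\label{sec:gen}

This section recalls the definitions of~\cite{BCKOV14}, phrased in terms of
blocks.

\subsection{Syntax}

Let $\Delta$ be a finite set of parameterized distributions. A
\emph{GDatalog$[\Delta]$ program} $\G$ has finitely many rules. Each is
either a Datalog rule without existential variables, or has the form
$R(\tup t,\delta[\tup p],\tup t')\leftarrow\varphi(\tup x)$, where $R$ is
intensional, $\delta\in\Delta$, and the entries of $\tup t,\tup p,\tup t'$
are constants or variables of $\varphi$. The existential program
$\widehat\G$ keeps the rules of the first kind, and replaces each rule of
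the second kind by the two rules
\[
\exists y\,R^\delta_i(\tup t,y,\tup t',\tup p)\leftarrow\varphi(\tup x),
\qquad\qquad
R(\tup z)\leftarrow R^\delta_i(\tup z,\tup q).
\]
Here $i$ is the position of $\delta[\tup p]$, the symbol $R^\delta_i$ is a
new intensional symbol determined by $R$, $\delta$ and $i$, and
$\tup z,\tup q$ consist of distinct variables.

From now on we fix $\G$ and an input $I$. All facts are over the schemas of
$\widehat\G$, and all solutions are solutions of $I$ with respect to
$\widehat\G$.

\subsection{Possible Outcomes}

A fact $R^\delta_i(\tup a,b,\tup c,\tup p)$, with $b$ in position $i$, is
\emph{distributional} and has \emph{weight} $\delta(b|\tup p)$. All other
facts are \emph{ordinary} and have weight $1$. For a finite set $F$ of
facts, $\prw(F)$ is the product of their weights.

\begin{definition}[Possible Outcome]
A \emph{possible outcome} is a minimal solution whose facts all have
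positive weight. The set of possible outcomes is $\Omega_\G(I)$. For a
finite set $F$ of facts, we write
$[F]=\{J\in\Omega_\G(I)\mid F\subseteq J\}$.
\end{definition}

We partition the facts into \emph{blocks}. An ordinary fact is a block by
itself, and the block of $R^\delta_i(\tup a,b,\tup c,\tup p)$ is
$\{R^\delta_i(\tup a,b',\tup c,\tup p)\mid b'\in\mathbb{R}\}$. On each block
the weights form a discrete distribution.

Substituting constants for the universal variables of a rule of
$\widehat\G$ gives a \emph{ground rule}, written $C\leftarrow B$. Its
\emph{premise} $B$ is a finite set of facts, and $C$ is the set of facts
that witness its conclusion. By the form of the rules of $\widehat\G$, the
set $C$ is always a block. A set $K$ of facts \emph{violates}
$C\leftarrow B$ if $B\subseteq K$ and $K\cap C=\emptyset$. The solutions are
then the supersets of $I$ that violate no ground rule.

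\subsection{Probabilistic Semantics}

A \emph{derivation} is a sequence $f_1,\dots,f_n$, with $n\geq0$, of facts
of positive weight, such that each $f_j$ belongs to the block $C$ of a
ground rule $C\leftarrow B$ violated by $I\cup\{f_1,\dots,f_{j-1}\}$. We
call $\{f_1,\dots,f_n\}$ a \emph{derivation set}, and
$I\cup\{f_1,\dots,f_n\}$ a \emph{partial outcome}. (Partial outcomes are the
intermediate instances of the chase in~\cite{BCKOV14}.)

\begin{theorem}[{\cite[Theorem~5.2]{BCKOV14}}]\label{thm:main}
For every GDatalog$[\Delta]$ program $\G$ with discrete distributions and
every finite input $I$, exactly one probability space
$\mu_{\G,I}=(\Omega,\F,\pi)$ has the following properties.
\begin{enumerate}
\item[(i)] $\Omega=\Omega_\G(I)$.
\item[(ii)] $\F$ is generated by the sets $[F]$ with $F$ finite.
\item[(iii)] $\pi([F])=\prw(F)$ for every derivation set $F$.
\end{enumerate}
In this space, every finite possible outcome $J$ satisfies $\{J\}\in\F$ and
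$\pi(\{J\})=\prw(J)$.
\end{theorem}

The facts of $I$ have weight $1$ and belong to every possible outcome. So
(iii) says that $\pi([K])=\prw(K)$ for every partial outcome $K$. Likewise,
$\prw(J)=\prw(J\setminus I)$, which is the form used for the last claim
in~\cite{BCKOV14}.

\section{Selections and Possible Outcomes}\label{sec:selections}

We now prove Theorem~\ref{thm:main}, starting with two lemmas that involve
no probability.

\subsection{Selections}

\begin{definition}[Selection]
A \emph{selection} is a set $S$ of facts of positive weight that has exactly
one fact, denoted $S(C)$, in each block $C$. We write $J_S$ for the union of
all partial outcomes contained in $S$.
\end{definition}

A selection contains all ordinary facts, so $I\subseteq J_S\subseteq S$.

\begin{lemma}\label{lem:cover}
Every possible outcome is contained in a selection.
\end{lemma}

\begin{proof}
Given a possible outcome $J$, choose a selection $S$ with $S(C)\in J$
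whenever $J$ meets $C$. The subset $J\cap S$ of $J$ contains $I$ and meets
the same blocks as $J$, so it is also a solution. By minimality,
$J\cap S=J$.
\end{proof}

\begin{lemma}\label{lem:selection}
Let $S$ be a selection.
\begin{enumerate}
\item The union of two partial outcomes contained in $S$ is a partial
outcome. Hence, every finite subset of $J_S$ lies in a partial outcome
$K\subseteq J_S$.
\item $J_S$ is a possible outcome, and it is the only one contained in $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K\subseteq S$ be a partial outcome, and let $C\leftarrow B$ be a ground
rule with $B\subseteq K$. Either $K$ violates this rule, or $K$ meets $C$
and so already contains $S(C)$. In both cases,
\begin{equation}\label{eq:step}
K\cup\{S(C)\}\text{ is a partial outcome contained in }S.
\end{equation}

For Part~1, let $K,K'\subseteq S$ be partial outcomes, and add to $K$ the
facts of a derivation of $K'$, in order. Each of them is $S(C)$ for a ground
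rule $C\leftarrow B$ whose premise is present by then. So
\eqref{eq:step} applies at every step, and $K\cup K'$ is a partial outcome.

For Part~2, let $C\leftarrow B$ be a ground rule with $B\subseteq J_S$. By
Part~1, $B$ lies in a partial outcome contained in $S$, so $S(C)\in J_S$
by~\eqref{eq:step}. Thus $J_S$ is a solution. Now let $J\subseteq S$ be any
solution. Whenever $J$ contains the premise of a ground rule
$C\leftarrow B$, it meets $C$ and so contains $S(C)$. By induction along
derivations, $J$ contains every partial outcome contained in $S$; that is,
$J_S\subseteq J$. So $J_S$ is the least solution among the subsets of $S$,
and therefore the only minimal solution among them. Its facts have positive
weight because they belong to $S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Items (i) and (ii) define $\Omega$ and $\F$, so only $\pi$ is in question.
Let $\K$ consist of the empty set and the sets $[K]$ for partial outcomes
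$K$. There are countably many partial outcomes, since a finite set violates
only finitely many ground rules, and a block has only countably many facts
of positive weight.

\partitle{Uniqueness}
By the two lemmas, every possible outcome $J$ equals $J_S$ for some
selection $S$. Part~1 of Lemma~\ref{lem:selection} therefore gives:
\begin{enumerate}
\item[(a)] every finite subset of $J$ lies in a partial outcome
$K\subseteq J$;
\item[(b)] if $K,K'\subseteq J$ are partial outcomes, then so is $K\cup K'$.
\end{enumerate}
By (a), for finite $F$, the set $[F]$ is the union of the countably many
sets $[K]$ with $K\supseteq F$ a partial outcome. So $\K$ generates $\F$. By
(b), if $[K]\cap[K']=[K\cup K']$ is nonempty, then $K\cup K'$ is a partial
outcome. So $\K$ is closed under intersection. Since (iii) prescribes $\pi$
on $\K$, uniqueness follows from (P2).

\partitle{Existence}
Only countably many blocks meet a partial outcome. Using (P1), draw one fact
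from each of them, independently and according to the weights. In every
other block, fix any fact of positive weight. This gives a random selection
$S$, and $J_S\in\Omega$ by Lemma~\ref{lem:selection}. For every partial
outcome $K$, the definition of $J_S$ gives
\begin{equation}\label{eq:key}
J_S\in[K]\quad\Longleftrightarrow\quad K\subseteq S.
\end{equation}
The facts of $K$ lie in distinct blocks, because those of $I$ are ordinary
and each step of a derivation enters a block that was not met before. By
independence, the right side of~\eqref{eq:key} is an event of probability
$\prw(K)$. As $\K$ generates $\F$, it follows that $J_S$ is a measurable
random element of $(\Omega,\F)$, and that its distribution $\pi$
satisfies~(iii).

\partitle{Finite outcomes}
A finite possible outcome $J$ is a partial outcome by (a), and $[J]=\{J\}$
because possible outcomes are minimal. Hence $\{J\}\in\F$ and
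$\pi(\{J\})=\prw(J)$. \qed

\begin{example}
For Rules~\eqref{eq:start} and~\eqref{eq:next}, the random part of $S$ is a
function $g\colon\mathbb{N}\to\mathbb{N}$ with independent values: $S$
contains $\Next^{\Geo}_2(n,g(n),0.5)$ for every $n$. The outcome $J_S$ keeps
this fact only when $n$ is on the walk $0,g(0),g(g(0)),\dots$\,. This also
shows why (iii) is restricted to derivation sets. The fact
$f=\Next^{\Geo}_2(1,0,0.5)$ has weight $1/2$, but $f\in J_S$ requires both
$g(1)=0$ and $g(0)\neq0$. Hence $\pi([\{f\}])\leq1/4$.
\end{example}

The discrete semantics~\cite[Theorems~3.8 and~3.9]{BCKOV14} follows at once.
The finite possible outcomes are partial outcomes, so there are countably
many of them. The sum of their values $\prw(J)$ is thus the probability of
an event. It is at most $1$, and it equals $1$ when every possible outcome
is finite.

\section{Chasing Generative Programs}\label{sec:chase}

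The proof of Theorem~\ref{thm:main} is complete. We next show that the
theorem implies the robustness of the chase, from which it was originally
derived.

\partitle{Chase tree}
A \emph{chase tree} $T$ is a rooted tree whose nodes $v$ carry instances
$L(v)$ as labels, with $I$ at the root. If $L(v)$ violates no ground rule,
then $v$ is a leaf. Otherwise, one violated rule $C\leftarrow B$ is picked
at $v$, and for every $f\in C$ of positive weight, $v$ has one child with
the label $L(v)\cup\{f\}$. The edge to this child carries the weight of $f$.
Thus $T$ has countably many nodes, its labels are partial outcomes, and the
weights on the path to $v$ multiply to $\prw(L(v))$.

\partitle{Chase measure}
A \emph{maximal path} $P$ starts at the root and is infinite or ends in a
leaf. We write $\cup P$ for the union of its labels. The tree is
\emph{fair} if no ground rule stays violated forever along a maximal path.
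Since premises are finite, this means that every $\cup P$ is a solution. The
\emph{cylinder} $Z_v$ is the set of maximal paths through $v$. A
\emph{chase measure} is a probability measure, on the $\sigma$-algebra
generated by the cylinders, that assigns $\prw(L(v))$ to each $Z_v$.

\begin{theorem}[{cf.~\cite[Theorems~5.3 and~5.7]{BCKOV14}}]\label{thm:chase}
Let $\G$ and $I$ be as in Theorem~\ref{thm:main}, and let $T$ be a fair
chase tree. Then $T$ has a unique chase measure. The map $P\mapsto\cup P$ is
a bijection from the maximal paths onto $\Omega_\G(I)$, and it carries the
resulting probability space onto $\mu_{\G,I}$. In particular, all fair chase
trees define the same probability space over the possible outcomes.
\end{theorem}

The proof, in Appendix~\ref{app:proofs}, considers only one tree. The
bijection sends $Z_v$ to $[L(v)]$, and Theorem~\ref{thm:main} already gives
this set the required probability.

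\section{Concluding Remarks}\label{sec:conclusions}

We obtained the semantics of discrete generative Datalog as the
distribution of the unique possible outcome inside a random selection. The
argument rests on three features of the language. Premises are finite and
positive; the conclusions of ground rules are blocks of a single partition;
and there are countably many derivations. Negation removes the first
feature, and continuous distributions remove the third. So the proof does
not, as it stands, cover the languages of~\cite{ALMP23,GKKL22}, and it would
be interesting to know whether selections can shorten the proofs there as
well.

\appendix
\section{Additional Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:chase}}

Let $P$ be a maximal path. Its labels form a chain of partial outcomes, so
$\cup P$ consists of facts of positive weight, at most one from each block.
Extend $\cup P$ to a selection $S$. Then $\cup P\subseteq J_S$ by the
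definition of $J_S$. Since $\cup P$ is a solution by fairness, and $J_S$ is
a possible outcome by Lemma~\ref{lem:selection}, minimality gives
$\cup P=J_S\in\Omega_\G(I)$.

Conversely, let $J$ be a possible outcome. As in~\cite{BCKOV14}, we follow
$J$ down the tree. Suppose that $v$ is not a leaf, that $L(v)\subseteq J$,
and that $C\leftarrow B$ is the rule picked at $v$. Then $J$ meets $C$, and
by Lemma~\ref{lem:cover} it does so in exactly one fact, which has positive
weight. So exactly one child of $v$ has its label inside $J$. The label of
the root is inside $J$ and labels grow along edges, so the nodes whose
labels are inside $J$ form a maximal path $P_J$. The solution $\cup P_J$ is
contained in $J$, and hence equals $J$. Any maximal path with union $J$ is
contained in $P_J$, and hence equals $P_J$. Thus $P\mapsto\cup P$ is a
bijection.

By the definition of $P_J$, this bijection maps $Z_v$ onto $[L(v)]$. Since
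$J=\cup P_J$ for every possible outcome $J$, each set $[F]$ with $F$ finite
is the countable union of the sets $[L(v)]$ with $F\subseteq L(v)$. So the
sets $[L(v)]$ generate $\F$, and the bijection identifies $\F$ with the
$\sigma$-algebra generated by the cylinders.

Finally, $\pi([L(v)])=\prw(L(v))$ by Theorem~\ref{thm:main}, so transporting
$\pi$ to the maximal paths gives a chase measure. Any two cylinders are
nested or disjoint. Therefore (P2), applied to the cylinders together with
the empty set, shows that there is no other chase measure. \qed

\end{document}
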